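# Fixed-point sets of finite-valued nonexpansive mappings in Hadamard spaces: a dimension bound and a sphere theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the fixed-point set of a nonexpansive mapping that is defined on a closed convex subset of a Hadamard space and takes at most $n\ge2$ values at each point. No end point condition is imposed. We prove that this set is an absolute neighborhood retract with the homotopy type of a CW complex of dimension at most $n-2$. If its reduced homology in degree $n-2$ is nonzero, then it is homotopy equivalent to the sphere $S^{n-2}$. Conversely, every finite complex of dimension $k$ is homotopy equivalent to the fixed-point set of a nonexpansive mapping with at most $3k+3$ values on a compact convex Euclidean set. The structure theorems also apply to common solutions of fixed-point and pseudomonotone equilibrium problems, under the usual convexity and semicontinuity assumptions on the bifunction.

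**MSC:** 47H04; 47H09; 54C55; 55P15

**Keywords:** Multivalued nonexpansive mapping; Fixed-point set; End point; Homotopy type; Hadamard spaces

## 1 Introduction

This article concerns the shape of the solution set of a multivalued fixed-point problem. Let $C$ be a nonempty closed convex subset of a Hadamard space $X$. A mapping $T$ from $C$ to the nonempty closed bounded subsets of $X$ is nonexpansive if $H(Tx,Ty)\le d(x,y)$, where $H$ is the Hausdorff metric. Its fixed points and end points form the sets
$$F(T)=\{x\in C:x\in Tx\},\qquad E(T)=\{x\in C:Tx=\{x\}\}.$$

Aremu, Jolaoso and Oyewole [1] proposed an extragradient method for finding a point of $F(T)$ that also solves a pseudomonotone equilibrium problem. They work under the end point condition, which makes the solution set convex and so allows them to project onto it. Their test mapping, however, has two values: a reflected point and a constant. Mappings of this form easily violate the condition. On the real line, for instance, $Tx=\{-x,1\}$ has $F(T)=\{0,1\}$ and no end point. This suggests the following question.

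*What can $F(T)$ look like when $T$ is nonexpansive and takes at most $n$ values at each point?*

For compact-valued self-mappings of a bounded set $C$, fixed points exist by Lim's theorem [17] and its extension to Hadamard spaces [7]. Nothing more can be said about their shape in that generality, since a constant mapping can have any nonempty compact set of fixed points. Schirmer [20] examined which properties of the values of a contraction pass to its fixed-point set. The principal positive result is the following.

**Theorem 1.1** (Ricceri [18]) *A multivalued contraction of a nonempty closed convex subset of a Banach space into itself, with nonempty closed convex values, has an absolute retract as its fixed-point set.*

Górniewicz, Marano and Ślosarski [11] extended this theorem to a class of contractions on complete absolute retracts. Saint Raymond [19] studied further properties of fixed-point sets of contractions, and Chanthorn and Chaoha [6] proved contractibility for certain nonexpansive mappings. Continuous mappings with at most $n$ values are treated in [10]. We know of no earlier result relating the number of values of a nonexpansive mapping to the higher homotopy of its fixed-point set.

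If $T$ is a union of $n$ single-valued nonexpansive mappings, then $F(T)$ is a union of $n$ convex sets and can be studied through their nerve. Such a splitting fails already for $n=2$ (Example 4.2). Without any splitting, and with no compactness or boundedness assumption on $C$, we prove the following for mappings with at most $n\ge 2$ values.

(i) $F(T)$ is an absolute neighborhood retract (ANR) with the homotopy type of a CW complex of dimension at most $n-2$ (Proposition 3.4 and Theorem 3.7).

(ii) If $F(T)$ has nonzero reduced homology in degree $n-2$, with any coefficients, then it is homotopy equivalent to $S^{n-2}$ (Theorem 3.10). This case occurs for every $n$.

(iii) For $n=2$, a nonempty $F(T)$ is star-shaped or consists of two disjoint convex sets. For $n=3$, either $F(T)$ is homotopy equivalent to a circle or all its components are contractible (Theorem 3.5 and Corollary 3.11).

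(iv) Every finite complex of dimension $k$ occurs as $F(T)$, up to homotopy equivalence, with $n=3k+3$ (Theorem 4.3).

Thus the number of values controls the dimension of the homotopy type, although it does not in general control the Betti numbers.

## 2 Preliminaries

We collect here the geometric and topological tools used below; see [2, 21] for background on Hadamard spaces. We write $[x,y]$ for the geodesic segment, $(1-t)x\oplus ty$ for its points, $B(x,\rho)$ and $\bar B(x,\rho)$ for open and closed balls, and $P_C$ for the metric projection, which is nonexpansive. A set is *star-shaped about* one of its points $z$ if it contains $[x,z]$ whenever it contains $x$. Every Hadamard space satisfies
$$d^2(a,(1-t)x\oplus ty)\le(1-t)d^2(a,x)+td^2(a,y)-t(1-t)d^2(x,y),\tag{2.1}$$
$$d^2(a,y)+d^2(a',x)\le d^2(a,x)+d^2(a',y)+2d(a,a')d(x,y).\tag{2.2}$$

Let $\omega$ be an ultrafilter on a bounded subset of $C$, or on the indices of a bounded sequence in $C$, and put $D(y)=\lim_\omega d(x,y)$. By (2.1), $D$ has a unique minimizer $z$ on $X$, called the *asymptotic center*. It lies in $C$, and
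$$D(y)^2\ge D(z)^2+d^2(y,z),\qquad y\in X.\tag{2.3}$$

For a nonempty compact set $A\subset X$, let $\mathcal P(A)$ denote the probability measures on $A$, with the Kantorovich–Rubinstein distance $\|\mu-\nu\|$. This is a compact convex subset of a normed space, and $H(\mathcal P(A),\mathcal P(A'))\le H(A,A')$.

**Lemma 2.1** (cf. [21]) *For a compactly supported probability measure $\mu$ on $X$, the function $\varphi(y)=\int d^2(h,y)\,d\mu(h)$ has a unique minimizer $b_C\mu$ on $C$. Moreover,*
$$\varphi(y)\ge\varphi(b_C\mu)+d^2(y,b_C\mu)\quad(y\in C),\qquad d(b_C\mu,b_C\nu)\le\|\mu-\nu\|.$$
*If $\mu$ is supported in $C$, then $b_C\mu=b_X\mu$.*

*Proof* Existence, uniqueness and the first inequality follow from the strong convexity (2.1). Add the first inequalities for $\mu$ and $\nu$, and integrate (2.2) against an optimal coupling. This gives $2d^2(b_C\mu,b_C\nu)\le2\|\mu-\nu\|\,d(b_C\mu,b_C\nu)$. For $\mu$ supported in $C$, the projection $P_C$ does not increase $\varphi$. □

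**Lemma 2.2** *The following statements hold for metric spaces.*

(i) ([15]) *Convex subsets of Hadamard spaces are ANRs.*

(ii) ([13]) *Open subsets of ANRs are ANRs, and a space that is locally an ANR is an ANR. Every ANR has the homotopy type of a CW complex.*

(iii) ([16]) *If $A$ is a strong deformation retract of $S$, and both $A$ and $S\setminus A$ are ANRs, then $S$ is an ANR.*

Homology is singular homology, and we use the standard theorems of [12]. The empty set counts as a CW complex. The next lemma is a form of Dold's fixed-point transfer [8].

**Lemma 2.3** *Let $(P,Q)$ be a pair of compact polyhedra and $M$ a nonempty compact convex subset of a normed space. Let $\Phi:P\times M\to2^M$ have closed graph and nonempty convex values. Suppose that the open set $N\subset P\times M$ contains every fixed pair, that is, every $(p,\mu)$ with $\mu\in\Phi(p,\mu)$. Put $N_Q=N\cap(Q\times M)$. Then the projection $(N,N_Q)\to(P,Q)$ is surjective on homology with any coefficients.*

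*Proof* Cellina's approximation theorem [5], followed by a Schauder projection, gives a continuous map $\phi$ from $P\times M$ into a polytope $M_0\subset M$ whose graph lies in any prescribed neighborhood of the graph of $\Phi$. By compactness, we may assume that its fixed pairs lie in $N$. Identify the affine hull of $M_0$ with $\mathbb R^m$. After a small perturbation, $\phi$ takes values in the interior of $M_0$.

Put $\psi(p,v)=v-\phi(p,v)$ on $P\times M_0$. Let $\theta$ be the pullback by $\psi$ of a cocycle generating $H^m(\mathbb R^m,\mathbb R^m\setminus\{0\};\mathbb Z)$. On $P\times\partial M_0$, the linear homotopy from $\psi$ to $v-v_0$, with $v_0$ interior, has no zeros. Hence, for $a\in H_k(P,Q)$, the class $(a\times[M_0])\frown\theta$ projects to $\pm a$. Subdivide a product chain representing $a\times[M_0]$ until each simplex lies in $N$ or misses $\psi^{-1}(0)$. Its cap product with $\theta$ is then a relative cycle of $(N,N_Q)$. □

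## 3 Main results

Throughout this section, $C$ is a nonempty closed convex subset of a Hadamard space $X$, and $T$ is a nonexpansive mapping on $C$ whose values are nonempty subsets of $X$ with at most $n$ points. We abbreviate the closed sets $F(T)$ and $E(T)$ to $F$ and $E$. For $x,y\in C$, every $h\in Tx$ has a *partner* $h'\in Ty$, meaning a point with $d(h,h')\le d(x,y)$.

We first describe $F$ locally, then bound its homotopy dimension, and finally treat the extremal case.

For $q\in F$ and $x\in C$, a *branch* from $q$ over $x$ is a $d(q,x)$-Lipschitz path $s:[0,1]\to X$ such that $s(0)=q$ and $s(t)\in T((1-t)q\oplus tx)$ for all $t$. Let $W(q,x)\subset Tx$ be the set of final points of these branches.

**Lemma 3.1** *The mapping $W$ has nonempty values and closed graph. Every $h\in W(q,x)$ satisfies $d(h,q)\le d(x,q)$. Furthermore, $x\in W(q,x)$ if and only if $[q,x]\subset F$.*

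*Proof* Taking successive partners defines $s$ on any finite dyadic grid. As the values of $T$ are finite, a diagonal argument defines $s$ on all dyadic numbers, and its continuous extension is a branch. If $(q_j,x_j)\to(q,x)$ and $s_j$ are corresponding branches, then $s_j(t)$ approaches the finite set $T((1-t)q\oplus tx)$. The Arzelà–Ascoli theorem therefore shows that the graph is closed. The inequality is immediate. The last assertion holds because the only $d(q,x)$-Lipschitz path from $q$ to $x$ on $[0,1]$ is the geodesic. □

For $z\in F\setminus E$, define
$$m_z(x)=\min\{d(x,z')-d(x,z):z'\in Tz,\ z'\ne z\}.$$
For $z\in E$, put $m_z\equiv1$. Each $m_z$ is $2$-Lipschitz.

**Lemma 3.2** *If $q,z\in F$ and $m_z(q)>0$, then $[q,z]\subset F$. In particular, $F$ is star-shaped about every end point. The set $E$ is convex.*

*Proof* A point $h\in W(q,z)$ satisfies $d(h,q)\le d(z,q)$, so $h=z$ and Lemma 3.1 applies. If $p,q\in E$, $x\in[p,q]$ and $h\in Tx$, then $d(h,p)\le d(x,p)$ and $d(h,q)\le d(x,q)$. This forces $h=x$. □

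Call $\rho>0$ *admissible* at $z\in C$ if distinct points of $Tz$ are more than $4\rho$ apart.

**Lemma 3.3** *Let $z_1,\dots,z_m$ be the distinct points of $Tz$, and let $\rho$ be admissible at $z$. On $C\cap\bar B(z,\rho)$, the sets $T_ix=Tx\cap\bar B(z_i,\rho)$ partition $Tx$. Each $T_i$ is nonexpansive and has at most $n-m+1$ values. If $z=z_1$, then $F(T_1)=F\cap\bar B(z,\rho)$, and this set is star-shaped about $z$.*

*Proof* Taking partners between $Tx$ and $Tz$ shows that the disjoint sets $T_ix$ are nonempty and cover $Tx$. If $h\in T_ix$ has a partner in $T_jy$, then $d(z_i,z_j)\le4\rho$, so $i=j$. If $z=z_1$, then $z$ is an end point of $T_1$, and Lemma 3.2 applies. □

**Proposition 3.4** *The set $F$ is an ANR.*

*Proof* We use induction on $n$. For $n=1$, the set $F=E$ is convex. Let $n\ge2$. By Lemma 3.3, every point of $F\setminus E$ has a neighborhood in $F$ that is the fixed-point set of a nonexpansive mapping with at most $n-1$ values. Hence $F\setminus E$ is an ANR. If $E\ne\emptyset$, Lemma 3.2 shows that $(q,t)\mapsto(1-t)q\oplus tP_Eq$ is a strong deformation retraction of $F$ onto the convex set $E$. Now apply Lemma 2.2(iii). □

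For two values, a stronger description follows from the barycentric triangles of Kleiner [14].

**Theorem 3.5** *Let $n=2$. If $E\ne\emptyset$, then $F$ is star-shaped. If $E=\emptyset$, then $F$ is a union of at most two disjoint closed convex sets.*

*Proof* By Lemma 3.2, we may assume $E=\emptyset$. Take $p_1,p_2,p_3\in F$ and put $\beta(w)=b_X(\sum w_i\delta_{p_i})\in C$ for $w$ in the standard triangle with vertices $e_1,e_2,e_3$. The map $\beta$ is continuous and parametrizes $[p_i,p_j]$ on the corresponding edge.

If $T\beta(w)=\{h\}$, then $d(h,p_i)\le d(\beta(w),p_i)$ for every $i$. Uniqueness of the barycenter gives $h=\beta(w)$, which would be an end point. So $T\beta(w)$ always has two points. By Lemma 3.3, the graph of $T\beta$ is a double covering of the triangle. It therefore consists of two disjoint continuous sections $s_1,s_2$.

Define $\ell_i\in\{1,2\}$ by $s_{\ell_i}(e_i)=p_i$. Branches are continuous, so $W(p_i,p_j)=\{s_{\ell_i}(e_j)\}$. Consequently, $[p_i,p_j]\subset F$ exactly when $\ell_i=\ell_j$. Since the three points were arbitrary, $[p,q]\subset F$ is an equivalence relation on $F$ with at most two classes. Each class is convex, and it is closed because $F$ is closed. □

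For general $n$, we use a Morse-type deformation argument. Fix $u\in X$ and write $F_r=F\cap B(u,r)$, with $F_0=\emptyset$ and $F_\infty=F$. The asymptotic center argument of Lim [17] takes the place of compactness.

**Lemma 3.6** *For every $r\ge0$, there are a finite set $Z\subset F\cap\bar B(u,r)$ and a number $\rho>0$ with the following properties. The radius $5\rho$ is admissible at every $z\in Z$, the balls $\bar B(z,5\rho)$ are disjoint, and the inclusion*
$$F':=F_r\cup\bigcup_{z\in Z}\big(F_s\cap B(z,\rho)\big)\hookrightarrow F_s$$
*is a homotopy equivalence for all $s>r$ sufficiently close to $r$.*

*Proof* We claim that there are $s_0>r$, $\eta>0$ and a finite set $Z\subset F\cap\bar B(u,r)$ such that
$$\text{every }x\in F_{s_0}\text{ satisfies }m_z(x)\ge2\eta\text{ for some }z\in Z.\tag{3.1}$$
Otherwise, the sets $\{x\in F_{s_0}:m_z(x)<2\eta\text{ for all }z\in Z\}$ are nonempty for all choices of $s_0,\eta,Z$, and form a filter base. Extend it to an ultrafilter $\omega$ with asymptotic center $z$. By (2.3), $d(u,z)\le D(u)\le r$.

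Each $x\in F$ belongs to $Tx$ and so has a partner in $Tz$. Since $Tz$ is finite, one point $h$ serves for $\omega$-almost all $x$. Then $D(h)\le D(z)$, so $h=z$ and $z\in F$. Now (2.3) gives $\lim_\omega m_z>0$, whereas the definition of the filter gives $\lim_\omega m_z\le0$. This proves (3.1).

If $Z$ is empty, then so is $F_{s_0}$, and we are done. Otherwise, write $Z=\{z_1,\dots,z_k\}$. Choose $\rho$ satisfying the first two requirements, and choose $\ell$ and $s$ with
$$0<k\ell\le\tfrac12\min\{\rho,\eta\},\qquad r<s\le s_0,\qquad s^2\le r^2+\ell\rho.$$
Take continuous functions $\theta_i:F\to[0,1]$ such that

- $\theta_i=0$ where $m_{z_i}\le0$ or $\operatorname{dist}(\cdot,Z)\le\rho$;
- $\theta_i=1$ where $m_{z_i}\ge\eta$ and $\operatorname{dist}(\cdot,Z)\ge2\rho$.

Let $\Pi_i$ move $x$ a distance $\ell\theta_i(x)$ toward $z_i$. Let $\Pi_0$ move each point at distance $t\le5\rho$ from some $z\in Z$ toward $z$, until its distance is $\max\{t/4,4t-15\rho\}$, and let it fix all other points.

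By Lemmas 3.2 and 3.3, these maps are homotopic to the identity along geodesics in $F$. They move points only part of the way toward points of $\bar B(u,r)$, so the homotopies preserve $F_r$ and $F_s$. They also preserve each $B(z,\rho)$, and hence $F'$. It remains to show that $\Pi_0\Pi_k\cdots\Pi_1$ maps $F_s$ into $F'$.

*Case 1:* $\operatorname{dist}(x,Z)<3\rho$. Then $\Pi_k\cdots\Pi_1x$ lies in some $B(z,4\rho)$, which $\Pi_0$ maps into $B(z,\rho)$.

*Case 2:* $\operatorname{dist}(x,Z)\ge3\rho$. Choose $i$ with $m_{z_i}(x)\ge2\eta$ and put $x'=\Pi_{i-1}\cdots\Pi_1x$. Since $d(x,x')\le k\ell$, we have $\theta_i(x')=1$ and $d(x',z_i)\ge2\rho$. By (2.1),
$$d^2(u,\Pi_ix')<s^2-\ell\big(d(x',z_i)-\ell\big)\le s^2-\ell\rho\le r^2.$$
Thus $\Pi_ix'\in F_r$, and the remaining maps keep it there. □

**Theorem 3.7** *Let $T$ be nonexpansive with at most $n\ge2$ values on a closed convex subset of a Hadamard space. Then $F(T)$ has the homotopy type of a CW complex of dimension at most $n-2$.*

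*Proof* We prove the assertion for all sets $F_R$, with $u\in X$ and $0\le R\le\infty$, by induction on $n$. If $F_R$ contains an end point, it is star-shaped and there is nothing to prove. Assume that it contains none.

Let $r<R$, and suppose we have a homotopy equivalence $\phi:K\to F_r$ from a CW complex with $\dim K\le n-2$. Apply Lemma 3.6 with $s<R$. The sets $B_z=F_s\cap B(z,\rho)$ are disjoint, open in $F$, and contractible. Put $L_z=B_z\cap F_r$. By the gluing theorem for open covers [12, Section 4.G], $F'$ is obtained from $F_r$, up to homotopy equivalence, by attaching a cone on each $L_z$. Here the cone on the empty set is a point.

Moving points halfway toward $z$ shows that
$$L_z\simeq F_r\cap\bar B(z,\rho)=F(T_1)\cap B(u,r),$$
where $T_1$ is given by Lemma 3.3. Since $z\in F_R$ is not an end point, $T_1$ has at most $n-1$ values.

If $n=2$, each $L_z$ is convex. Add a vertex to $K$ for every empty $L_z$; the other cones do not change the homotopy type. If $n\ge3$, each $L_z$ has a CW model of dimension at most $n-3$ by induction. Attach the cones on these models to $K$ along cellular maps representing the inclusions $L_z\to F_r$. In either case, $\phi$ extends to a homotopy equivalence $K'\to F_s$, where $K$ is a subcomplex of $K'$ and $\dim K'\le n-2$.

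Start with $r=0$ and $K=\emptyset$, and repeat this step transfinitely, taking unions at limit ordinals. At a limit ordinal, the resulting map is a weak equivalence, because every compact subset of either union lies in an earlier stage. It is then a homotopy equivalence by Proposition 3.4 and Whitehead's theorem. The radii increase strictly, so they reach $R$ at a countable ordinal. □

We now prepare for the extremal case. For the next two lemmas, assume that
$$n\ge3,\qquad E=\emptyset,\qquad \operatorname{diam}(C\cup T(C))\le1.\tag{3.2}$$
Then
$$\gamma:=\inf_{x\in C}\max_{h\in Tx}d^2(x,h)>0.$$
Indeed, suppose that the maximum tends to $0$ along a sequence $(x_j)$, and let $z$ be its asymptotic center for a free ultrafilter. Taking partners in $Tx_j$ gives $D(z')\le D(z)$ for all $z'\in Tz$. Hence $z$ would be an end point.

We regularize barycenters by an anchor, in the manner of Browder [4]. Fix $u\in C$ and $\varepsilon\in(0,\frac12)$ with $\tau:=3\varepsilon/\gamma<1/n$. Put
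$$b\mu=b_C(\varepsilon\delta_u+(1-\varepsilon)\mu),\qquad V(\mu)=\int d^2(h,b\mu)\,d\mu(h),$$
$$Y=\{\mu:\mu\in\mathcal P(T(b\mu))\},\qquad Y_0=\{\mu\in Y:V(\mu)\le2\varepsilon+\tau\}.$$
The map $b$ is $(1-\varepsilon)$-Lipschitz. For $x=b\mu$ and $q\in C$, Lemma 2.1 gives
$$\varepsilon\big[d^2(u,x)+d^2(x,q)-d^2(u,q)\big]\le(1-\varepsilon)\int\big[d^2(h,q)-d^2(h,x)-d^2(x,q)\big]\,d\mu(h).\tag{3.3}$$
The left side is at least $-\varepsilon$. Lemma 3.1 and (3.2) therefore yield
$$V(\mu)\le2\varepsilon+\mu\big(X\setminus W(q,b\mu)\big),\qquad\mu\in Y,\ q\in F.\tag{3.4}$$

**Lemma 3.8** *Assume (3.2). Let $G$ be an open neighborhood of $F$ in $C$, and let $S\subset F$ be compact. For all sufficiently small $\varepsilon$, every $\mu\in Y_0$ satisfies:*

(i) *$b\mu\in G$;*

(ii) *$[q,b\mu]\subset G$ whenever $q\in S$ and $\mu(W(q,b\mu))\ge1/n$.*

*Proof* Suppose there are counterexamples $\mu_j$ for parameters $\varepsilon_j\to0$, with regularized barycenters $x_j$. Let $z$ be the asymptotic center of $(x_j)$ for a free ultrafilter $\omega$. All limits below are taken along $\omega$.

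Write $\mu_j=\sum_{i=1}^nw_{ij}\delta_{h_{ij}}$ with $h_{ij}\in Tx_j$. For each $i$, one point $z_i\in Tz$ is a partner of $h_{ij}$ for $\omega$-almost all $j$. By (2.2),
$$d^2(h_{ij},z)-d^2(h_{ij},x_j)-d^2(x_j,z)\le d^2(z_i,z)+d^2(x_j,z)-d^2(z_i,x_j)=:e_{ij}.$$
If $z_i=z$, then $e_{ij}=0$. If $z_i\ne z$, then (2.3) gives
$$\lim e_{ij}\le0,\qquad \lim d(h_{ij},x_j)\ge D(z_i)-D(z)>0.$$
In this case $w_{ij}/\varepsilon_j$ is bounded along $\omega$, because $V(\mu_j)\le(2+3/\gamma)\varepsilon_j$.

Take $q=z$ in (3.3) and divide by $\varepsilon_j$. The right side has limit at most $0$, while the left side has limit at least $2D(z)^2$ by (2.3). Hence $x_j\to z$. Since $V(\mu_j)\to0$, we obtain $z\in F$, and (i) holds for almost all $j$.

Suppose, then, that (ii) fails for almost all $j$, at points $q_j\in S$ with limit $q$. Some $h_j\in W(q_j,x_j)$ satisfies $d^2(h_j,x_j)\le nV(\mu_j)$, so $h_j\to z$. Lemma 3.1 gives $z\in W(q,z)$, and hence $[q,z]\subset F$. It follows that $[q_j,x_j]\subset G$ for almost all $j$, a contradiction. □

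**Lemma 3.9** *Assume (3.2). There is a compact set $A\subset X$ such that $T(b\mu)\subset A$ for all $\mu\in M:=\mathcal P(A)$, and $Y$ is a compact subset of $M$. The set $U$ of measures in $Y$ with exactly $n$ atoms is open in $Y$. The Hausdorff measure $\mathcal H^{n-1}$ vanishes on $Y\setminus U$ and is finite on compact subsets of $U$.*

*Proof* The map $A\mapsto T(b(\mathcal P(A)))$ is a $(1-\varepsilon)$-contraction on the nonempty compact subsets of $X$. Let $A$ be its fixed point. For $\mu\in Y$, let $e$ be the greatest distance from an atom of $\mu$ to $A$. Some $\nu\in M$ has $\|\mu-\nu\|\le e$. Taking partners in $T(b\nu)\subset A$ gives $e\le(1-\varepsilon)e$, so $\mu\in M$. The set $Y$ is closed by continuity. The set $U$ is open in $Y$ because the number of atoms is lower semicontinuous there.

Let $Y^{(m)}$ consist of the $\mu\in Y$ for which $T(b\mu)$ has $m$ points. By Lemma 3.3, locally on $Y^{(m)}$ we can write $\mu=\sum_{i=1}^mw_i\delta_{h_i(\mu)}$, where $d(h_i(\mu),h_i(\mu'))\le d(b\mu,b\mu')$. Thus
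$$\|\mu-\mu'\|\le(1-\varepsilon)\|\mu-\mu'\|+|w-w'|_1.$$
So the separable set $Y^{(m)}$ is locally a Lipschitz image of a subset of an $(m-1)$-simplex. For $m=n$, the measures outside $U$ come from the boundary of that simplex. Both assertions about $\mathcal H^{n-1}$ follow. □

**Theorem 3.10** *Let $T$ be nonexpansive with at most $n\ge2$ values on a closed convex subset of a Hadamard space. If $\widetilde H_{n-2}(F(T);\Lambda)\ne0$ for some abelian group $\Lambda$, then $F(T)$ is homotopy equivalent to $S^{n-2}$.*

*Proof* Theorem 3.5 covers $n=2$, so let $n\ge3$. Since $F$ is not contractible, $E=\emptyset$. We shall prove the following statement.

$(*)$ *For every continuous map $\kappa:K\to F$ from a compact polyhedron, there is a map $\mathrm{pr}:N\to K$ that is surjective on integral homology, such that $\kappa\circ\mathrm{pr}$ factors through $S^{n-2}$ up to homotopy.*

In the CW model of Theorem 3.7, a nonzero class of degree $n-2$ has a nonzero coefficient on some top cell. Collapsing the complement of that cell gives a map $g:F\to S^{n-2}\subset\mathbb R^{n-1}$ that is nonzero on this class. Statement $(*)$ passes from a disjoint union of polyhedra to each part. We may therefore enlarge $K$ and assume that
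$$(g\kappa)_*a\ne0\quad\text{for some }a\in H_{n-2}(K;\Lambda).\tag{3.5}$$

For the proof of $(*)$, intersect $C$ with a closed ball containing $\kappa(K)$ and rescale the metric, so that (3.2) holds. By Proposition 3.4, there is a retraction $\pi:G\to F$ from an open neighborhood of $F$ in $C$. Fix $\varepsilon$ as in Lemma 3.8 with $S=\kappa(K)$.

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^n$. Suppose that closed sets $K_1,\dots,K_n$ cover $K$ and have empty intersection. Enlarge them to open sets $O_i$ with empty intersection. A subordinate partition of unity is then a map $\psi:K\to\partial\Delta$. Its homotopy class is independent of the choices, since two such maps are both linearly homotopic to one subordinate to the sets $O_i\cap O_i'$.

Call the cover *essential* if $\psi$ is not homotopic to a constant. In an essential cover, any $n-1$ of the sets meet, since otherwise $\psi$ could be chosen to miss an open facet. In particular, no two of the sets coincide.

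Now let $\mu=\sum_{i=1}^nw_i\delta_{h_i}\in Y$, where $T(b\mu)=\{h_1,\dots,h_n\}$ and repetitions are allowed. We associate with these data the closed cover
$$K_i=\{p\in K:h_i\in W(\kappa p,b\mu)\}.$$
If $V(\mu)>2\varepsilon$, then $\bigcap K_i=\emptyset$ by (3.4). If the cover is also essential, then the preceding paragraph and (3.4) show that
$$h_1,\dots,h_n\text{ are distinct},\qquad V(\mu)\le2\varepsilon+\min_iw_i.\tag{3.6}$$

*Step 1: Some $\mu\in U\setminus Y_0$ has an essential cover.*

By the Tietze and Stone–Weierstrass theorems, there is a Lipschitz map $\hat g:M\to\mathbb R^{n-1}$ with $|\hat g-g\pi b|<\frac14$ on $Y_0$. By Lemma 3.9, the compact set $\hat g(Y\setminus U)$ has measure zero. It therefore misses some closed ball of positive radius contained in $\{|v|<\frac14\}$. The preimage of this ball in $Y$ is a compact subset of $U$, so it has finite $\mathcal H^{n-1}$-measure.

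By Eilenberg's inequality [9, 2.10.25], a Lipschitz map from such a set to $\mathbb R^{n-1}$ has almost all fibers finite. Hence there is $v$ with $|v|<\frac14$ and
$$Y\cap\hat g^{-1}(v)=\{\mu_1,\dots,\mu_k\}\subset U\setminus Y_0,$$
where possibly $k=0$. Suppose that none of these measures has an essential cover, and let $\psi_j$ be the associated partitions of unity.

Choose disjoint closed balls $M_j\subset M$ about the $\mu_j$, on which $T(b\mu)$ consists of $n$ distinct points $h_i(\mu)$ depending continuously on $\mu$. Let $P$ be the cone $(K\times[0,1])/(K\times\{1\})$, with base $K=K\times\{0\}$. Each $\psi_j$ extends from the level $t=\frac12$ to a map $\Psi_j:\{t\ge\frac12\}\to\partial\Delta$. Define $\Phi((p,t),\mu)$ as the convex hull of those of the following sets whose conditions hold:
$$\begin{array}{ll}
\mathcal P(W(\kappa p,b\mu)),&t\le\frac12;\\[2pt]
\mathcal P(T(b\mu)),&t\ge\frac12,\ \mu\notin\bigcup_j\operatorname{int}M_j;\\[2pt]
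\big\{\sum_i\Psi_{j,i}(p,t)\,\delta_{h_i(\mu)}\big\},&t\ge\frac12,\ \mu\in M_j.
\end{array}$$
Interiors are taken in $M$. Each line has convex values and compact graph, so $\Phi$ satisfies the hypotheses of Lemma 2.3.

Every fixed pair of $\Phi$ has $\mu\in Y$. Moreover, $\mu\ne\mu_j$, because all measures in $\Phi((p,t),\mu_j)$ vanish at some atom $h_i(\mu_j)$ of $\mu_j$. For $t\le\frac12$, take $i$ with $p\notin O_i$; for $t>\frac12$, take $i$ with $\Psi_{j,i}(p,t)=0$. Thus $\hat g(\mu)\ne v$ at every fixed pair. If $t=0$, then (3.4) gives $\mu\in Y_0$, and Lemma 3.8 and the choice of $\hat g$ give
$$[\kappa p,b\mu]\subset G,\qquad|\hat g(\mu)-g\pi b\mu|<\tfrac14.\tag{3.7}$$

Let $N$ be the open set of all pairs that satisfy $\hat g(\mu)\ne v$ and, when $t=0$, also satisfy (3.7). The class $a$ is the boundary of a class of $(P,K)$. By Lemma 2.3, it lifts to a class $a'\in H_{n-2}(N_K;\Lambda)$ that vanishes in $N$. By (3.7), the maps $g\kappa\circ\mathrm{pr}$, $g\pi b$ and $\hat g-v$ from $N_K$ to $\mathbb R^{n-1}\setminus\{0\}$ are homotopic. The last of them extends to $N$ and so annihilates $a'$. This contradicts (3.5).

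*Step 2: Continuation over a simplex of weights.*

Put $\Delta_\tau=\{w\in\Delta:\min_iw_i\ge\tau\}$. Let $\Omega$ be the compact set of $(w,h_1,\dots,h_n)\in\Delta_\tau\times A^n$ such that $\mu=\sum w_i\delta_{h_i}$ satisfies $T(b\mu)=\{h_1,\dots,h_n\}$. On $\Omega$ we have $V(\mu)\ge\tau\gamma=3\varepsilon$, so every associated cover has empty intersection.

Since $W$ has closed graph and $K$ is compact, open sets $O_i$ chosen at one point of $\Omega$ also serve at nearby points. The points with an essential cover therefore form an open and closed subset $\Omega'$. It is nonempty, because the measure from Step 1 has all weights greater than $\tau$ by (3.6).

We claim that the projection $\Omega'\to\Delta_\tau$ is a local homeomorphism. Take a point of $\Omega'$ with weights $w^0$ and barycenter $x^0$. By (3.6) and Lemma 3.3, $T$ splits on $C\cap\bar B(x^0,\rho)$ into $n$ single-valued nonexpansive mappings $T_i$. If $|w-w^0|_1\le\varepsilon\rho$, then
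$$x\mapsto b\Big(\sum_iw_i\delta_{T_ix}\Big)$$
is a $(1-\varepsilon)$-contraction of this set into itself. Its unique fixed point depends continuously on $w$, which proves the claim.

Since $\Omega'$ is compact, it is a covering space of the simplex $\Delta_\tau$, and so has a continuous section. Denote the resulting points, measures and barycenters by $h_i(w)$, $\mu_w$ and $x_w$. For $w\in\partial\Delta_\tau$, (3.6) gives $\mu_w\in Y_0$, and hence $x_w\in G$. Choose an open collar $J\simeq S^{n-2}$ of $\partial\Delta_\tau$ in $\Delta_\tau$ on which $x_w\in G$.

*Step 3: Proof of $(*)$.*

On $K\times\Delta_\tau$, define
$$\Phi(p,w)=\{w'\in\Delta_\tau:w_i'=\tau\text{ whenever }h_i(w)\notin W(\kappa p,x_w)\}.$$
This mapping has closed graph, and its values are nonempty proper faces of $\Delta_\tau$. At a fixed pair, therefore, $w\in\partial\Delta_\tau$ and $\mu_w\in Y_0$. The largest weight is at least $1/n>\tau$, so it belongs to a point of $W(\kappa p,x_w)$. By Lemma 3.8, all fixed pairs lie in the open set
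$$N=\{(p,w)\in K\times J:[\kappa p,x_w]\subset G\}.$$
By Lemma 2.3, $\mathrm{pr}:N\to K$ is surjective on homology. Applying $\pi$ to the segments $[\kappa p,x_w]$ gives a homotopy from $\kappa\circ\mathrm{pr}$ to the map $(p,w)\mapsto\pi x_w$, which factors through $J$. This proves $(*)$.

*Step 4: The homotopy type.*

We return to the original set $F$. Statement $(*)$ shows that $F$ is path connected, that $H_k(F;\mathbb Z)=0$ for $0<k<n-2$, and that every finitely generated subgroup of $H_{n-2}(F;\mathbb Z)$ is cyclic. The last group is free by Theorem 3.7, and it is nonzero by the universal coefficient theorem. Hence it is $\mathbb Z$.

If $n=3$, then $F$ has the homotopy type of a connected graph with first homology $\mathbb Z$, and thus of a circle.

If $n\ge4$, apply $(*)$ to a loop $\kappa:S^1\to F$. Since $S^{n-2}$ is simply connected, $[\kappa]^m=1$ whenever $m$ is the degree of the projection of a loop in $N$. These degrees generate $\mathbb Z$, so $[\kappa]=1$. Thus $F$ is simply connected and has the homology of $S^{n-2}$. The theorems of Hurewicz and Whitehead finish the proof. □

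**Corollary 3.11** *If $T$ has at most three values, then either $F(T)$ is homotopy equivalent to a circle or every component of $F(T)$ is contractible.*

*Proof* By Theorem 3.7, $F$ has the homotopy type of a graph. If this graph has a cycle, Theorem 3.10 applies. □

The results also describe the solution set considered in [1], when the end point condition is replaced by a bound on the number of values.

**Corollary 3.12** *Let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$ and be pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$. Assume that each $f(x,\cdot)$ is convex and lower semicontinuous, and that each $f(\cdot,y)$ is upper semicontinuous. Put $\mathrm{EP}(f,C)=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\}$. If $T$ is nonexpansive with at most $n\ge2$ values, then the conclusions of Proposition 3.4 and Theorems 3.7 and 3.10 hold with $\Gamma=\mathrm{EP}(f,C)\cap F(T)$ in place of $F(T)$.*

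*Proof* The closed convex set $C'=\{x\in C:f(y,x)\le0\text{ for all }y\in C\}$ contains $\mathrm{EP}(f,C)$. Conversely, for $x\in C'$, $y\in C$ and $y_t=(1-t)x\oplus ty$, convexity gives $0=f(y_t,y_t)\le tf(y_t,y)$. Dividing by $t$ and letting $t\downarrow0$ yields $f(x,y)\ge0$. Thus $\Gamma=F(T|_{C'})$. □

## 4 Examples

The constructions in this section show that the dimension bound is attained, and that every finite homotopy type occurs with a number of values linear in its dimension. We use the elementary fact that $Tx=\{S_vx:v\in I\}$ is nonexpansive whenever $I$ is finite and every $S_v$ is nonexpansive.

**Example 4.1** Let $C$ be a Euclidean simplex of dimension $n-1$, and let $Tx$ consist of the projections of $x$ onto its $n$ facets. Then $F(T)=\partial C\cong S^{n-2}$.

**Example 4.2** Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero. From the three projections $\max\{\langle x,e_i\rangle,0\}e_i$, discard one whose index minimizes $\langle x,e_i\rangle$, and let $Tx$ consist of the other two. The discarded vector is always zero, so ties cause no ambiguity. On each of three closed convex sectors covering the plane, $T$ is a pair of projections. Hence $T$ is nonexpansive. Its fixed-point set is the union of the three rays $\mathbb R_+e_i$, which is not a union of two convex sets.

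**Theorem 4.3** *Let $K$ be a nonempty finite simplicial complex of dimension $k$. There is a nonexpansive self-mapping $T$ of a compact convex Euclidean set, with at most $3k+3$ values, such that $F(T)$ is homotopy equivalent to $K$.*

*Proof* After barycentric subdivision, color the vertices by $0,\dots,k$ so that adjacent vertices have different colors. Assign distinct numbers $a_v\in\pi\mathbb Z$ to the vertices. In a Euclidean space with an orthonormal basis $(e_\sigma)$ indexed by the simplices of $K$, let $\mathbb B$ be the closed unit ball, and put $D_v=\operatorname{conv}\{e_\sigma:v\in\sigma\}$. Take $C=[-L,L]^{k+1}\times\mathbb B$ with $L\ge\max_v|a_v|$.

Let $v$ have color $j$ and let $(t,y)\in C$. Write $\alpha$ for the point of $[-\pi/2,\pi/2]$ nearest to $t_j-a_v$, and $\mathbf e_j$ for the $j$th coordinate vector of $\mathbb R^{k+1}$. Define
$$S_v(t,y)=\big(t-\alpha\mathbf e_j,\ (\cos\alpha)P_{D_v}y\big).$$
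This is a continuous self-mapping of $C$.

On either side of the slab $|t_j-a_v|\le\pi/2$, the map $S_v$ translates $t$ and sends $y$ to $0$. Inside the slab, it replaces $t_j$ by $a_v$ and preserves the other coordinates of $t$. Along a segment in the slab, the speed of its second component is at most
$$|\sin\alpha|\,|\dot t_j|+(\cos\alpha)|\dot y|\le\big(|\dot t_j|^2+|\dot y|^2\big)^{1/2}.$$
Thus $S_v$ is nonexpansive.

Put $Tx=\{S_vx:v\text{ a vertex}\}$. For each color $j$, at most one vertex of that color satisfies $|t_j-a_v|<\pi/2$. Every other vertex of that color gives one of the two points $(t\pm\frac\pi2\mathbf e_j,0)$. So $T$ has at most $3(k+1)$ values.

Finally, $F(T)$ is the union of the compact convex sets
$$F(S_v)=\{(t,y)\in C:t_j=a_v,\ y\in D_v\}.$$
A family of the sets $D_v$ meets exactly when its vertices span a simplex. In that case their colors differ, so the conditions on $t$ are compatible. The nerve of the sets $F(S_v)$ is therefore $K$, and Borsuk's nerve theorem [3] gives $F(T)\simeq K$. □

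## 5 Conclusion

For a nonexpansive mapping with at most $n\ge2$ values on a closed convex subset of a Hadamard space, the fixed-point set has homotopy dimension at most $n-2$, and only the sphere can carry reduced homology in that degree. Neither statement needs the end point condition.

Consequently, to realize the homotopy type of a finite $k$-dimensional complex with nonzero reduced homology in degree $k$, at least $k+2$ values are needed and $3k+3$ always suffice. The minimum is $k+2$ exactly when the complex is a homotopy sphere. The least number of values that suffices for all finite $k$-dimensional complexes thus lies between $k+3$ and $3k+3$. We have not determined it for $k\ge1$.

## References

1. Aremu, K.O., Jolaoso, L.O., Oyewole, O.K.: A self-adaptive extragradient method for fixed-point and pseudomonotone equilibrium problems in Hadamard spaces. Fixed Point Theory Algorithms Sci. Eng. (2023)
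2. Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)
3. Borsuk, K.: On the imbedding of systems of compacta in simplicial complexes. Fundam. Math. **35**, 217–234 (1948)
4. Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82–90 (1967)
5. Cellina, A.: Approximation of set valued functions and fixed point theorems. Ann. Mat. Pura Appl. **82**, 17–24 (1969)
6. Chanthorn, P., Chaoha, P.: Fixed point sets of set-valued mappings. Fixed Point Theory Appl. **2015**, 56 (2015)
7. Dhompongsa, S., Kaewkhao, A., Panyanak, B.: Lim's theorems for multivalued mappings in CAT(0) spaces. J. Math. Anal. Appl. **312**, 478–487 (2005)
8. Dold, A.: The fixed point transfer of fibre-preserving maps. Math. Z. **148**, 215–244 (1976)
9. Federer, H.: Geometric Measure Theory. Springer, New York (1969)
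10. Gonçalves, D.L., Skiba, R., Staecker, P.C.: At most n-valued maps (2025). arXiv:2502.20164
11. Górniewicz, L., Marano, S.A., Ślosarski, M.: Fixed points of contractive multivalued maps. Proc. Am. Math. Soc. **124**, 2675–2683 (1996)
12. Hatcher, A.: Algebraic Topology. Cambridge University Press, Cambridge (2002)
13. Hu, S.-T.: Theory of Retracts. Wayne State University Press, Detroit (1965)
14. Kleiner, B.: The local structure of length spaces with curvature bounded above. Math. Z. **231**, 409–456 (1999)
15. Kramer, L.: On the local structure and the homology of CAT(κ) spaces and euclidean buildings. Adv. Geom. **11**, 347–369 (2011)
16. Kruse, A.H., Liebnitz, P.W.: An application of a family homotopy extension theorem to ANR spaces. Pac. J. Math. **16**, 331–336 (1966)
17. Lim, T.C.: A fixed point theorem for multivalued nonexpansive mappings in a uniformly convex Banach space. Bull. Am. Math. Soc. **80**, 1123–1126 (1974)
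18. Ricceri, B.: Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes. Atti Accad. Naz. Lincei Rend. **81**, 283–286 (1987)
19. Saint Raymond, J.: Multivalued contractions. Set-Valued Anal. **2**, 559–571 (1994)
20. Schirmer, H.: Properties of the fixed point set of contractive multi-functions. Can. Math. Bull. **13**, 169–173 (1970)
21. Sturm, K.-T.: Probability measures on metric spaces of nonpositive curvature. Contemp. Math. **338**, 357–390 (2003)
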